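\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The information exponent thresholds for online SGD]{A short proof of the
information exponent thresholds for online stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari and Jagannath showed that the number of samples needed by online
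stochastic gradient descent (SGD) to estimate a high-dimensional unit vector from a random
start is governed by one integer, the information exponent of the population loss.

We give a short proof of their theorem. After the correlation with the ground truth is
multiplied by the product of the algorithm's normalizing factors, two second moment bounds
show that it stays close to an increasing sequence for the whole run. One deterministic
estimate then handles both the search and the descent phase, for all exponents at once.
The proof needs two moments of the gradient instead of more than four, and it saves a
factor $(\log N)^2$ in dimension $N$ when the exponent is at least three.

We also give a short proof of the accompanying lower bound. Finally, we show that the window
of step sizes printed in the original statement is too wide, and we determine exactly the
part of it on which recovery holds.
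\end{abstract}

\maketitle

\section{Introduction}

Online stochastic gradient descent (SGD), which goes back to \cite{RM51}, estimates a
parameter by taking one gradient step for each new sample. In high dimensions, a random start
is nearly orthogonal to the parameter, and there the noise in a single step can be far larger
than the signal. The algorithm must get through a long ``search'' phase before it can begin
its ``descent''.

For rank-one estimation on the sphere $\bS^{N-1}$, Ben Arous, Gheissari and Jagannath
\cite{BGJ21} found what this costs. If the population loss is flat to order $k$ at the
equator, then up to logarithms, online SGD needs $N^{\max\{1,k-1\}}$ samples. Their theorem
applies to phase retrieval, single-layer networks, generalized linear models, online PCA and
spiked tensor models, and its method has been adapted to smoothed losses \cite{DNGL23} and to
models with many hidden directions \cite{ABM23,RL24,RNWL25,WPDK26}.

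Much of the work in \cite{BGJ21} goes into the errors made by expanding the projection onto
the sphere, and into a separate analysis of the descent phase. This suggests two questions:
\begin{enumerate}
\item Can the projection be handled exactly, and both phases treated by one argument?
\item Which of the moment assumptions and logarithmic factors are then still needed?
\end{enumerate}
We answer the first question affirmatively. We find that second moments suffice, and that no
logarithm is needed when $k\ge3$. The entire proof of the recovery theorem is in
Sections~\ref{sec:equation}--\ref{sec:recovery}, and the strongest tool it uses is Doob's
maximal inequality.

\subsection{Algorithm and assumptions}

We work in the setting of \cite{BGJ21}. We are given $M=\alpha N$ i.i.d.\ samples
$Y^1,\dots,Y^M$, whose law depends on an unknown $\theta\in\bS^{N-1}$, and a loss
$\cL(x;Y)$ that is almost surely differentiable in $x\in\bS^{N-1}$. The \emph{population
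loss} is assumed to be a function of the \emph{correlation} $m(x)=x\cdot\theta$:
\[
\Phi(x):=\E[\cL(x;Y)]=\phi(m(x))\,.
\]
The function $\phi$ is fixed, while $\alpha$, $\theta$, $\cL$, the law of the data and the
step size depend on $N$. We write $x_N\ll y_N$ if $x_N/y_N\to0$.

Let $\nabla$ be the spherical gradient. Given a step size parameter $\delta>0$, put
$h=\delta/N$. Online SGD is the recursion
\begin{equation}\label{eq:sgd}
X_{t+1}=\frac{X_t+hG_{t+1}}{|X_t+hG_{t+1}|}\,,\qquad\text{where}\qquad
G_{t+1}=-\nabla\cL(X_t;Y^{t+1})\,.
\end{equation}
We write $m_t=m(X_t)$. The starting point $X_0$ is independent of the data and uniform on the
upper half-sphere $\{m>0\}$. About this law we use only the standard facts that
$\E[m_0^2]=1/N$, and that $\sqrt N m_0$ converges in distribution to $|Z|$, where $Z$ is a
standard Gaussian.

We say that \textbf{Assumption A} holds if $\phi'<0$ on $(0,1)$. Let
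$H(x)=\cL(x;Y)-\Phi(x)$. As in \cite[Section 4.4]{BGJ21}, gradients are understood to be
unbiased, that is, $\E[\nabla H(x)]=0$. We say that \textbf{Assumption~B$_2$} holds if there
is a constant $C_1$ such that for all $N$ and all $x\in\bS^{N-1}$,
\[
\E\big[(\nabla H(x)\cdot\theta)^2\big]\le C_1\qquad\text{and}\qquad
\E\big[|\nabla H(x)|^2\big]\le C_1N\,.
\]
Assumption B of \cite{BGJ21} consists of the first bound together with a uniform bound on the
moment of order $4+\iota$ of $|\nabla H(x)|/\sqrt N$, for some $\iota>0$. It implies
Assumption B$_2$ by Jensen's inequality.

\begin{defn}[\cite{BGJ21}]
The population loss has \textbf{information exponent} $k\ge1$ if $\phi\in C^{k+1}([-1,1])$,
$\phi^{(\ell)}(0)=0$ for $1\le\ell<k$, and $\phi^{(k)}(0)<0$.
\end{defn}

\subsection{Main results}

Throughout the paper we suppose that Assumptions A and B$_2$ hold and that the population
loss has information exponent $k$. Define the timescale
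\[
T_k(N)=\begin{cases}1&k=1\\ \log N&k=2\\ N^{(k-2)/2}&k\ge3\,.\end{cases}
\]
We begin with the recovery theorem, which corresponds to \cite[Theorem 1.3]{BGJ21}.

\begin{thm}\label{thm:recovery}
If $T_k(N)\,\alpha^{-1}\ll\delta\ll\alpha^{-1/2}$, then $m(X_M)\to1$ in probability and in
$L^p$ for all $1\le p<\infty$.
\end{thm}

Such step sizes exist precisely when $\alpha\gg T_k(N)^2$, that is, when
\[
\alpha\gg1\quad(k=1)\,,\qquad\alpha\gg(\log N)^2\quad(k=2)\,,\qquad
\alpha\gg N^{k-2}\quad(k\ge3)\,.
\]
For $k\le2$ these are the sample complexities of \cite{BGJ21}. For $k\ge3$, that paper asks
for $\alpha\gg N^{k-2}(\log N)^2$ and predicts that the logarithms can be removed. It also
asks that $\alpha$ grow at most polynomially, which we do not need. The factor $T_k(N)$ in
the lower bound on $\delta$ is discussed in Remark~\ref{rem:window}.

Next is the corresponding refutation result.

\begin{thm}\label{thm:refutation}
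Suppose that $\alpha\delta\ll T_k(N)$. Suppose also that $\delta=O(1)$ if $k\le2$, and that
$\delta=O(\alpha^{-1/2})$ if $k\ge3$. Then $\max_{t\le M}|m(X_t)|\to0$ in probability and in
$L^p$ for all $1\le p<\infty$.
\end{thm}

This contains \cite[Theorem 1.4]{BGJ21}, which has the same bounds on $\delta$ and assumes
$\alpha\ll1$, $\alpha\ll\log N$ or $\alpha\ll N^{k-2}$ in the three regimes. Each of these
implies $\alpha\delta\ll T_k(N)$.

\begin{rem}[The window of step sizes]\label{rem:window}
The window printed in \cite[Theorem 1.3]{BGJ21} is $\alpha^{-1}\ll\delta\ll\alpha^{-1/2}$,
without the factor $T_k(N)$. For $k\ge2$ this cannot be taken literally. The choice
$\alpha=N^k$, $\delta=N^{-k}\log\log N$ meets all the printed conditions on $\alpha$ and
$\delta$, and yet $m(X_M)\to0$ by Theorem~\ref{thm:refutation}. The proof in
\cite[Section 5.1]{BGJ21} explicitly uses $\alpha\delta/T_k(N)\to\infty$, so the hypothesis
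of Theorem~\ref{thm:recovery} is the one that is in force there.
\end{rem}

Our last result makes sure that no valid case of the printed statement is left out. It
decides, for every pair $(\alpha,\delta)$ in the printed window, whether recovery holds.

\begin{thm}\label{thm:window}
Suppose that $\alpha^{-1}\ll\delta\ll\alpha^{-1/2}$. Then $m(X_M)\to1$ in probability if and
only if
\begin{itemize}
\item \emph{($k\ne2$)} \ $\alpha\delta\gg T_k(N)$;
\item \emph{($k=2$)} \ $|\phi''(0)|\,\alpha\delta-\frac12\log N\to+\infty$.
\end{itemize}
\end{thm}

Since $|m|\le1$, convergence in probability implies convergence in $L^p$ in all three
theorems, and we only discuss the former from now on.

\subsection{Discussion of the proof and related work}

Two combinations of the parameters matter:
\begin{equation}\label{eq:scales}
Mh=\alpha\delta\qquad\text{and}\qquad Mh^2N=\alpha\delta^2\,.
\end{equation}
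The first is the elapsed time, to be compared with the time $T_k(N)$ that the equation
$\dot m=m^{k-1}$ takes to climb from $N^{-1/2}$ to order one. The second measures the total
effect of the noise. When it tends to zero, the product of \emph{all} the denominators in
\eqref{eq:sgd} tends to one, because the gradient is orthogonal to the iterate. We therefore
clear these denominators instead of expanding them. What is left is a sum of nonnegative
drift terms and one small martingale. It follows that the correlation never falls appreciably,
so that if it is not near $1$ at the end of the run, then it never was. In that case the drift
has been effective at every step, and this cannot go on for a time much longer than $T_k(N)$.

In \cite{BGJ21}, the denominators are expanded, and the resulting additive errors have to be
beaten by the drift or by $m_0$. This is done by truncating the gradient norms and applying
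Freedman's inequality with a union bound over time. Weak recovery is then proved in three
cases, using discrete Gr\"onwall and Bihari--LaSalle inequalities, and is joined by the Markov
property to a law of large numbers for the descent phase. None of these steps is needed here.
We do keep one central idea of \cite{BGJ21}, which is to compare the noise in the direction
$\theta$ with $m_0$ by Doob's inequality.

Later analyses of Gaussian models streamline parts of this scheme, for instance by tracking a
signal-to-noise ratio \cite{DNGL23} or through stochastic Gr\"onwall-type lemmas
\cite{RL24,RNWL25}. They still treat the normalization as a perturbation, as does
\cite{WPDK26}. Bounds free of superfluous logarithms are known for particular models, such as
phase retrieval \cite{TV19}, a multiscale single-index model \cite[Theorem 5.4]{Bru26}, and
Gaussian online PCA. For the last of these, Dey \cite{Dey26} finds the exact threshold and
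critical window at fixed $\delta$; the case $k=2$ of Theorem~\ref{thm:window} is a counterpart
for general losses and small steps. Like \cite{BGJ21}, we do not treat general losses with
$k=2$ in the range from $\alpha\asymp\log N$ to $\alpha\asymp(\log N)^2$.

Clearing denominators is not a new device. It is standard for Oja's algorithm, whose
unnormalized iteration is linear (see, e.g., \cite{JJKNS16}), and related products of
normalizing factors appear in \cite{ABM23}. The Pythagorean growth of the norm under
orthogonal steps is familiar from weight normalization \cite{SK16}. The closest work we know
is that of Young \cite{You26}, whose equation (5) is the vector form of our
\eqref{eq:identity}, for projected SGD with Euclidean gradients. There the weights are bounded
by Freedman's inequality over $O(N)$ steps, and the identity serves to prove that the iterates
stay delocalized. Recovery, for $k=1$, is then shown by a separate two-phase argument. What we
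add is that for spherical gradients a second moment controls the weights over the whole run,
and that the identity and the sign of the drift then give strong recovery for every $k$.

\section{An exact difference equation for online SGD}\label{sec:equation}

Let $\cF_t=\sigma(X_0,Y^1,\dots,Y^t)$. Since $\nabla\Phi(x)=\phi'(m(x))(\theta-m(x)x)$, we
can write
\[
G_{t+1}\cdot\theta=b(m_t)+\xi_{t+1}\,,\qquad\text{where}\qquad
b(m)=-(1-m^2)\phi'(m)\quad\text{and}\quad\E[\xi_{t+1}\mid\cF_t]=0\,.
\]
With $B=C_1+\|\phi'\|_\infty^2$, Assumption B$_2$ gives
\begin{equation}\label{eq:moments}
\E[\xi_{t+1}^2\mid\cF_t]\le\E[(G_{t+1}\cdot\theta)^2\mid\cF_t]\le B
\qquad\text{and}\qquad\E[|G_{t+1}|^2\mid\cF_t]\le BN\,.
\end{equation}
We abbreviate $\kappa=B\alpha\delta^2=BMh^2N$.

Let $R_0=1$ and $R_{t+1}=R_t\,|X_t+hG_{t+1}|$. Then \eqref{eq:sgd} reads
$R_{t+1}X_{t+1}=R_tX_t+hR_tG_{t+1}$. Taking the inner product with $\theta$ and summing, we
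obtain
\begin{equation}\label{eq:identity}
R_tm_t=m_0+h\sum_{j<t}R_j\,b(m_j)+S_t\,,\qquad\text{where}\qquad
S_t=h\sum_{j<t}R_j\,\xi_{j+1}\,.
\end{equation}
As $G_{t+1}$ is orthogonal to the unit vector $X_t$, we also have
\begin{equation}\label{eq:pythagoras}
R_{t+1}^2=R_t^2\,\big(1+h^2|G_{t+1}|^2\big)\,,\qquad\text{and so}\qquad
1=R_0\le R_1\le\dots\le R_M\,.
\end{equation}
The following is the only probabilistic estimate needed for recovery.

\begin{prop}\label{prop:event}
If $\alpha\delta^2\to0$, then for every $\eps>0$, the event
\[
\cE_\eps=\Big\{R_M\le1+\eps\ \text{ and }\ \max_{t\le M}|S_t|\le\eps m_0\Big\}
\]
has probability tending to one.
\end{prop}

\begin{proof}
We first control the radius. By \eqref{eq:pythagoras} and \eqref{eq:moments}, for all $t\le M$,
\[
\E[R_t^2]\le(1+Bh^2N)^t\le e^{\kappa}\,.
\]
Since $R_M\ge1$ and $\kappa\to0$, Markov's inequality applied to $R_M^2-1$ shows that
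$R_M\to1$ in probability.

We next control $S_t$. Since $R_j$ is $\cF_j$-measurable, $S_t$ is a square integrable
martingale, and
\[
\E[S_M^2]\le Bh^2\sum_{j<M}\E[R_j^2]\le\frac{\kappa e^\kappa}{N}\,.
\]
By Doob's maximal inequality, $\prob(\sqrt N\max_{t\le M}|S_t|\ge r)\le\kappa e^\kappa/r^2\to0$
for each $r>0$. As $\sqrt Nm_0$ converges in distribution to the almost surely positive
variable $|Z|$, it follows that $\max_{t\le M}|S_t|/m_0\to0$ in probability.
\end{proof}

\section{Attaining strong recovery}\label{sec:recovery}

On the event $\cE_\eps$, the rest of the argument is deterministic.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:recovery}}}]
Fix $\eps\in(0,\frac14)$ and work on $\cE_\eps$. By \eqref{eq:scales}, $h\to0$, so we may
assume $h\le1$. Set
\[
z_t=(1-\eps)m_0+h\sum_{j<t}R_j\,b(m_j)\,.
\]
By \eqref{eq:identity}, we have $R_tm_t-z_t=\eps m_0+S_t$, so that
\begin{equation}\label{eq:sandwich}
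z_t\le R_tm_t\le z_t+2\eps m_0\qquad\text{for all }t\le M\,.
\end{equation}
If $z_t>0$, then $m_t>0$, hence $b(m_t)\ge0$ by Assumption A, and hence $z_{t+1}\ge z_t$. By
induction, $m_0/2\le z_0\le z_1\le\dots\le z_M$, and $m_0,\dots,m_M$ are positive. Therefore,
for $s\le t\le M$,
\begin{equation}\label{eq:monotone}
m_s\le R_sm_s\le z_t+2\eps\le R_tm_t+2\eps\le m_t+3\eps\,.
\end{equation}

Now suppose that $m_M\le1-4\eps$. By \eqref{eq:monotone}, we have $m_t\le1-\eps$ for all
$t\le M$, and so $z_t\le(1+\eps)(1-\eps)\le1$. By Taylor's theorem and Assumption A, the ratio
$b(m)/m^{k-1}$ extends to a continuous, strictly positive function on $[0,1-\eps]$. Since
$R_t\ge1$ and $m_t\ge z_t/2$, there is thus a constant $c=c(\eps,\phi)\in(0,1]$ such that
\begin{equation}\label{eq:growth}
z_{t+1}\ge z_t+ch\,z_t^{k-1}\qquad\text{for all }t<M\,.
\end{equation}
The $M$ intervals $J_t=(z_t,\,z_t+chz_t^{k-1})$ are therefore disjoint subsets of $[m_0/2,1]$.
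For $u\in J_t$ we have $u^{k-1}\le(2z_t)^{k-1}$: this is trivial if $k=1$, and otherwise it
follows from $chz_t^{k-1}\le z_t$. Hence $\int_{J_t}u^{1-k}\,du\ge2^{1-k}ch$. Summing over
$t<M$ gives
\begin{equation}\label{eq:time}
2^{1-k}c\,\alpha\delta\le\int_{m_0/2}^1\frac{du}{u^{k-1}}\,.
\end{equation}

Fix $\gamma>0$. If $m_0\ge\gamma/\sqrt N$, the right-hand side is at most
$C(k,\gamma)\,T_k(N)$, so \eqref{eq:time} is impossible for large $N$, because
$\alpha\delta\gg T_k(N)$. Together with Proposition~\ref{prop:event}, this yields
\[
\limsup_{N\to\infty}\prob(m_M\le1-4\eps)
\le\limsup_{N\to\infty}\Big(\prob(\cE_\eps^c)+\prob\big(m_0<\gamma/\sqrt N\big)\Big)
=\prob(|Z|<\gamma)\,.
\]
Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

\begin{rem}[Uniformity]
The proof applies uniformly to all deterministic starts with $m_0\ge\gamma/\sqrt N$. It uses
$\phi$ only through a bound on $\|\phi'\|_\infty$ and, for each $\eps$, a positive lower bound
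on $b(m)/m^{k-1}$ over $(0,1-\eps]$. One may therefore let $\phi$ depend on $N$, as in
\cite[Remark 1.7]{BGJ21}, provided these bounds are uniform.
\end{rem}

\begin{rem}[The descent phase]
Fix $\eta\in(0,1)$ and $\eps\le\eta/4$, and work on $\cE_\eps$. Once the correlation has
reached $\eta$, we have $z_t\ge\eta/2$ by \eqref{eq:sandwich}. The inequality in
\eqref{eq:growth} holds at every step at which $m_t\le1-\eps$, and $z_t\le2$ always. So the
passage from $\eta$ to $1-\eps$ takes $O(N/\delta)$ steps, whatever the value of $k$. By
\eqref{eq:monotone}, the correlation is at least $1-4\eps$ from then until time $M$.
\end{rem}

\section{Online SGD does not recover on shorter timescales}\label{sec:refutation}

The refutation result follows from a standard stopped second moment computation. By Taylor's
theorem, there is a constant $K=K(\phi)$ such that $|b(m)|\le K|m|^{k-1}$ on $[-1,1]$.

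\begin{lem}\label{lem:stuck}
For every $a>0$,
\[
\prob\Big(\max_{t\le M}|m_t|\ge a\ \Big|\ X_0\Big)\le\frac1{a^2}\cdot
\begin{cases}
m_0^2+\kappa/N+2K\alpha\delta&k=1\\[2pt]
(m_0^2+\kappa/N)\exp\big(2K\alpha\delta\,a^{k-2}\big)&k\ge2\,.
\end{cases}
\]
\end{lem}

\begin{proof}
The denominator in \eqref{eq:sgd} is at least one, so
$m_{t+1}^2\le(m_t+hG_{t+1}\cdot\theta)^2$. By \eqref{eq:moments},
\[
\E[m_{t+1}^2\mid\cF_t]\le m_t^2+2Kh|m_t|^k+Bh^2\,.
\]
Let $\tau=\inf\{t:|m_t|\ge a\}$ and $v_t=\E[m_{t\wedge\tau}^2\mid X_0]$. If $k=1$, then
$v_{t+1}\le v_t+2Kh+Bh^2$. If $k\ge2$, then $|m_t|^k\le a^{k-2}m_t^2$ on $\{t<\tau\}$, so that
$v_{t+1}\le(1+2Kha^{k-2})v_t+Bh^2$. Iterate these bounds, recalling that $BMh^2=\kappa/N$, and
use $\prob(\tau\le M\mid X_0)\le v_M/a^2$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:refutation}}}]
Take expectations in Lemma~\ref{lem:stuck}, using $\E[m_0^2]=1/N$. If $k\le2$, then
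$\kappa=O(\alpha\delta)=o(\log N)$. For each fixed $a$, the bound is then $o(1)$ when $k=1$,
and $N^{-1+o(1)}$ when $k=2$. If $k\ge3$, then $\kappa=O(1)$, and we take $a=\Gamma/\sqrt N$
with $\Gamma$ fixed. The exponential tends to one, so that
\[
\limsup_{N\to\infty}\prob\Big(\max_{t\le M}|m_t|\ge\Gamma/\sqrt N\Big)
\le\frac{1+\sup_N\kappa}{\Gamma^2}\,.
\]
Since $\Gamma$ is arbitrary, the result follows.
\end{proof}

\section{The exact window of step sizes}\label{sec:window}

It remains to prove Theorem~\ref{thm:window}. Here $\kappa\to0$, so
Proposition~\ref{prop:event} applies. When $k=1$, the stated condition is part of the
hypothesis, and Theorem~\ref{thm:recovery} gives recovery. In the other two regimes, necessity
comes from the starts with $m_0\le\gamma/\sqrt N$, whose probability tends to
$\prob(|Z|\le\gamma)>0$.

\subsection*{Polynomial regime: $k\ge3$}

Sufficiency is Theorem~\ref{thm:recovery}. Conversely, suppose that $\alpha\delta\le AT_k(N)$
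along a subsequence, for a constant $A$. Apply Lemma~\ref{lem:stuck} with $a=N^{-1/2}$. If
$m_0\le\gamma/\sqrt N$, the bound is at most $(\gamma^2+\kappa)e^{2KA}$, which is below
$\frac12$ for $\gamma$ small and $N$ large. Along the subsequence, the event
$\{m_M<N^{-1/2}\}$ thus has probability bounded away from zero. \qed

\subsection*{Quasilinear regime: $k=2$}

Let $\lambda=|\phi''(0)|$. Fix $\eps\in(0,\frac14)$, work on $\cE_\eps$, and keep the notation
of Section~\ref{sec:recovery}. Put $q_t=b(m_t)/m_t$. By Taylor's theorem, after enlarging $K$,
\begin{equation}\label{eq:k2}
z_{t+1}-z_t=hq_t\,R_tm_t\,,\qquad0\le q_t\le K\,,\qquad|q_t-\lambda|\le Km_t\,.
\end{equation}

For sufficiency, suppose that $m_M\le1-4\eps$, so that $z_M\le1$ and \eqref{eq:growth} holds.
Summing \eqref{eq:growth} gives $h\sum_{t<M}z_t\le1/c$. By \eqref{eq:sandwich} and
\eqref{eq:k2}, we have $m_t\le3z_t$ and $z_{t+1}\ge(1+hq_t)z_t$. Since $\log(1+x)\ge x-x^2$
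for $x\ge0$,
\[
\log\frac2{m_0}\ge\log\frac{z_M}{z_0}\ge\sum_{t<M}\big(hq_t-h^2K^2\big)
\ge\lambda\alpha\delta-\frac{3K}{c}-\frac{K^2\alpha\delta^2}{N}\,.
\]
If $m_0\ge\gamma/\sqrt N$ and $\lambda\alpha\delta-\frac12\log N\to+\infty$, this is impossible
for large $N$. We conclude as in Section~\ref{sec:recovery}, with this inequality in place of
\eqref{eq:time}.

For necessity, let $y_t=z_t+2\eps m_0$, so that $m_t\le R_tm_t\le y_t$ and $y_0\le2m_0$. By
\eqref{eq:k2}, we have $y_{t+1}-y_t\le hy_t(\lambda+Ky_t)$. The function
$f(y)=y/(\lambda+Ky)$ is increasing and concave on $[0,\infty)$, with derivative
$\lambda/(\lambda+Ky)^2$. Hence $f(y_{t+1})\le(1+\lambda h)f(y_t)$, and
\[
\frac{m_M}{\lambda+K}\le f(m_M)\le f(y_M)\le e^{\lambda\alpha\delta}f(y_0)
\le\frac{2m_0}{\lambda}\,e^{\lambda\alpha\delta}\,.
\]
Suppose that $\lambda\alpha\delta\le\frac12\log N+A$ along a subsequence. On
$\cE_\eps\cap\{m_0\le\gamma/\sqrt N\}$ we then have $m_M\le2(1+K/\lambda)e^A\gamma$, which is
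below $\frac12$ for $\gamma$ small. The probability of this event tends to
$\prob(|Z|\le\gamma)>0$, so recovery fails. \qed

\end{document}
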